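# The Fork Hierarchy: Which Services Survive More Than One Third Byzantine Validators in Partial Synchrony

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially synchronous ledger can be forked once a third of its validators are Byzantine. CoBRA showed that payments can survive such forks, given a delay bound, by limiting what each branch spends and then honoring every branch. We ask which other applications can survive forks, and against how large an adversary.

We answer this for *services*. A service is a long-lived specification of which responses clients may accept for which authenticated requests. It does not mention validators or time, and it allows finitely many responses for each finite set of requests. We assume partial synchrony, a static validator set, silent clients, and deterministic protocols with ideal signatures.

Each service has a *fork number* $k$: the largest number of logs that one state machine can execute independently while its combined responses still meet the specification. For $1\le k<\infty$, we prove that the service can be implemented by $n$ validators, with safety against $t$ faults and liveness against $f\le t$ faults, whenever
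$$t+f+f/k<n .$$
For a fixed service, and $f/n$ bounded away from $0$ and $1/2$, no protocol beats this bound by more than $O(\log n)$ validators. With $t=f$, the asymptotic resilience is therefore one of $1/3, 2/5, 3/7,\dots$. A service with infinite fork number needs no coordination.

The upper bound comes from Naga, a replicated log that stays live against any Byzantine minority and has the optimal number of branches over its entire lifetime. Its latency is polynomial in $n$ and in the elapsed time. The lower bound extracts a single state machine from an arbitrary protocol. It also gives an exponential separation between honoring forks in money and honoring them in named items.

| Work | Applications | Network | Guarantee |
|---|---|---|---|
| Classic BFT [3, 4] | Total order | Partial synchrony | $t+2f<n$ |
| $k$-spending [5] | Payments | Asynchrony | Optimal bound on multiple spending |
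| Recovery [8] | Total order with rollback | Delay bound $\Delta^*$ | Optimal number of violations |
| CoBRA, VIPER [1, 2] | Priced transfers | Delay bound $\Delta^*$ | $t<2n/3$ under a volume cap |
| **This paper** | **All services (Definition 1)** | **Partial synchrony** | $t+f+f/k<n$, **tight up to** $O(\log n)$ |

*Table 1. Guarantees at and beyond the classic threshold. Here $k$ is the fork number of the service.*

## 1. Introduction

State Machine Replication (SMR) implements any application by having validators agree on one log of requests. In partial synchrony, agreement is possible exactly when fewer than a third of the validators are Byzantine [3]. A larger coalition can show different logs to different clients, each with a valid certificate.

Clients, however, care mainly that the responses they accept are honored. Avarikioti, Kokoris Kogias, Neiheiser and Stefo use this distinction in CoBRA [1]. They cap the value that a branch can finalize quickly, so that slashed stake covers the payments on all branches. Their clients are then protected against almost two thirds of the validators.

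Their argument relies on money being interchangeable, and their impossibility results are mainly stated for protocols that commit by quorum certificates. It leaves open whether a different protocol could do the same for a price oracle or a ticket sale. We study the general question: *given the specification of an application, what is the largest adversary against which any protocol can implement it?*

### 1.1 Related Work

**Living with forks.** BFT2F [7] offers a weakened form of consistency beyond one third. ZLB [6], CoBRA [1] and VIPER [2] bound the value on conflicting branches and cover it with deposits. Bezerra and Kuznetsov [5] show that, with quorums of size $q$ and $t$ faults, the optimal bound on how often a coin is spent is $\lfloor (n-t)/(q-t)\rfloor$. In their specification a transfer may end in an accusation instead of a response. Lewis-Pye and Roughgarden [8] bound the number of consistency violations under a delay bound. Each of these works fixes one application or one consistency condition.

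**Classifying applications.** Herlihy's hierarchy [10] ranks shared objects by consensus number. Mendes, Tasson and Herlihy [11] characterize one-shot tasks in asynchronous Byzantine systems. Civit et al. [12] classify validity properties of consensus in partial synchrony, while keeping exact agreement. Invariant confluence and CALM [14, 15, 16] identify applications that need no coordination. To our knowledge, the range between full agreement and no coordination has not been classified for partially synchronous Byzantine systems.

### 1.2 Our Contributions

All results are in the model of Section 2.

**A hierarchy.** The fork number is defined without reference to networks or faults. It determines the resilience of a fixed service up to $O(\log n)$ validators, when $f/n$ is bounded away from $0$ and $1/2$ (Theorem 6.2). The asymptotic thresholds for $t/n$ are as follows.

| Fork number | 1 | 2 | 3 | 4 | $k$ |
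|---|---|---|---|---|---|
| $f=t$ | $1/3$ | $2/5$ | $3/7$ | $4/9$ | $k/(2k+1)$ |
| $n=3f+1$, as in CoBRA | $1/3$ | $1/2$ | $5/9$ | $7/12$ | $2/3-1/(3k)$ |

Every level contains a service, and no service lies between two levels.

**Impossibility results.** A protocol may answer differently depending on which validators take part. The usual partition argument therefore does not produce several copies of the same state machine. We show that this freedom buys only $O(1)$ extra faults per bit of response, plus $O(\log n)$, for a fixed number of branches (Theorem 3.1).

**Protocol.** Naga is live against $f<n/2$ Byzantine validators. For every $t$ with $f\le t<n-f$, it produces at most $\lfloor (n-t)/(n-f-t)\rfloor$ branches in an infinite execution (Theorem 6.1). A single partition already forces that many. So continuing to operate after forks costs no additional branches.

**Money versus named items.** Let $n=3f+1$ and $t=f+d$. A stock of interchangeable units needs to be enlarged by a factor of at most $f+1$ to honor all branches. A stock of individually named items must have size $2^{\Omega(d)}/n$, and a factor $n2^{O(d)}$ suffices (Theorem 7.2).

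## 2. Preliminaries

### 2.1 Model and Assumptions

**Validators.** There is a fixed set $N$ of $n$ validators. We require safety when at most $t$ are Byzantine, and liveness when at most $f$ are. Throughout, $1\le f\le t<n-f$. We write
$$q=n-f,\qquad g=n-2f,\qquad m=\left\lfloor\frac{n-t}{q-t}\right\rfloor .$$
A *quorum* is a set of $q$ validators. Any two quorums share at least $g\ge1$ members. We do not model incentives, so a rational validator that deviates counts as Byzantine.

**Clients.** Clients issue signed requests. The adversary chooses which requests are issued and when each validator receives them. A *receipt* is a pair $(x,o)$ of a request and a response.

Clients are silent [1, 21]: they accept a receipt when it comes with a certificate that passes a fixed test chosen by the protocol. A receipt is *certified* once any party holds such a certificate.

**Cryptography.** Signatures are ideal and public keys are known. Protocols are deterministic. We do not restrict their local computation or the form of their certificates.

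**Time and network.** Time is discrete and validators share a clock. A message sent at time $u$ arrives by $\max\{u,GST\}+\Delta$, where $\Delta\ge 1$ is known and $GST$ is not. Where stated, we also consider CoBRA's assumption that every message arrives within a known bound $\Delta^*$.

### 2.2 Definitions and Properties

An *outcome* is a pair $(I,A)$, where $I$ is a finite set of requests and $A$ is a finite set of receipts for requests in $I$.

**Definition 1.** A **service** consists of a countable set of requests and a set of *permitted* outcomes, such that:

- every $(I,\emptyset)$ is permitted, and removing receipts from a permitted outcome leaves it permitted;
- for each finite $I\neq\emptyset$, the set $O(I)$ of responses that occur in permitted outcomes $(I,A)$ is finite and nonempty.

**Definition 2.** A protocol **$(t,f)$-implements** a service if it satisfies:

- **Safety.** Suppose at most $t$ validators are Byzantine. At any time, if $I$ is the set of issued requests and $A$ is a finite set of certified receipts, then $(I,A)$ is permitted.
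- **Liveness.** Suppose at most $f$ validators are Byzantine. For each request received by all honest validators, some honest validator eventually outputs a receipt with a certificate.

**Logs and policies.** A *log* is a finite sequence of distinct requests. Two logs *conflict* if neither is a prefix of the other. A *policy* $\sigma$ maps each nonempty log to a response for its last request. In other words, a policy is a deterministic state machine. Executing a log $w$ produces the receipts
$$\mathrm{rec}_\sigma(w)=\{(w_j,\sigma(w_1\cdots w_j)) : 1\le j\le |w|\}.$$

**Definition 3.** A policy $\sigma$ is **$k$-fork-safe** if the outcome
$$\bigl(I,\ \mathrm{rec}_\sigma(w^1)\cup\dots\cup\mathrm{rec}_\sigma(w^k)\bigr)\tag{1}$$
is permitted for every finite $I$ and all logs $w^1,\dots,w^k$ over $I$. The **fork number** of a service is the supremum of the $k\ge1$ for which some policy is $k$-fork-safe. It is $0$ if there is no such $k$.

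## 3. Impossibility Results

We state the results here and prove them in Appendix B. Define the *response size* of a log by
$$B(w)=\sum_{j=1}^{|w|}\ln\bigl|O(\{w_1,\dots,w_j\})\bigr| .$$
Up to a constant factor, this is the number of bits needed to describe its responses.

**Partial synchrony.** With about $n-rf/(r-1)$ Byzantine validators, the adversary can run $r$ quorums in isolation, and each must answer the requests it receives. This alone does not give an $r$-fork-safe policy, because each quorum may follow its own policy. Theorem 7.2 shows that protocols can gain from doing so.

We define one policy by a plurality vote over all quorums. We then find $r$ quorums that follow it and can still be isolated from each other.

**Theorem 3.1.** *Let $r\ge2$, $B\ge0$, $\varepsilon>0$ and $\varepsilon\le f/n\le 1/2-\varepsilon$. Suppose some protocol $(t,f)$-implements a service, where*
$$t\ \ge\ n-\frac{rf}{r-1}+\frac{4r^3}{\varepsilon^2}\bigl(B+\ln(n+1)\bigr).$$
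*Then there is a policy for which outcome (1) is permitted for every finite $I$ and all $r$ logs over $I$ of response size at most $B$.*

The bound does not depend on the number of possible requests. For a fixed service, a compactness argument lets us take $B$ to be a constant.

**Corollary 3.2.** *Fix $\varepsilon>0$ and a service with fork number $1\le k<\infty$. There is a constant $C$ such that no protocol $(t,f)$-implements the service when $\varepsilon\le f/n\le1/2-\varepsilon$ and $t+f+f/k\ge n+C\ln n$.*

*If $k=1$ and $n-2f$ exceeds a constant depending on the service, implementation is impossible already for $t+2f\ge n$.*

**Finality latency.** A delay bound does not help protocols that answer well before it expires. Say that a protocol has *latency $L$* if every request is answered within $L$ steps of reaching all honest validators, in all executions with $GST=0$ and $f$ silent Byzantine validators.

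**Corollary 3.3.** *Assume the delay bound $\Delta^*$. For protocols of latency $L$, Theorem 3.1 still holds for logs of length at most $\Delta^*/(L+1)$. Corollary 3.2 still holds if $\Delta^*/(L+1)$ exceeds a constant depending only on the service.*

## 4. Naga: Finalization Rule

We want a live protocol whose final logs are all prefixes of at most $m$ logs. Running an $m$-fork-safe policy on such a protocol implements the service.

**Overview.** For $f<n/3$, finality votes as in CoBRA suffice. Validators run any SMR protocol that tolerates $f$ faults. Each one signs every prefix of its ledger, unless that prefix conflicts with a log it has already signed. A log is final once it has $q$ signatures.

Conflicting final logs then have no honest signer in common. Fix a set of $t$ validators that contains all Byzantine ones. Each final log has at least $q-t$ signers outside this set, so at most $m$ final logs pairwise conflict. We call this the *simple rule*.

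For $f\ge n/3$, the simple rule loses liveness. The adversary can split the honest validators between two branches and then fall silent. To continue, some honest validators must change branch. But then they can sign several branches, and the count above fails.

Naga lets validators change branch, and it maintains the following balance. A quorum that has learned of $v$ branches can prove at least $(v-1)g$ validators guilty. It must exclude them, so it contains at least $v$ times the minimum number $q-t$ of honest validators.

### 4.1 Ballots and Certificates

Time is divided into *ballots* $b=1,2,\dots$. Ballot $b$ has
$$H_b=8n^3b^2$$
voting *levels* and lasts $(2H_b+2)\Delta$ steps. Each run of $f+1$ consecutive ballots forms a *term* with a single leader. Leaders rotate round-robin between terms.

Messages are defined by recursion on the ballot number.

- A **report** for ballot $b$ is a signed message containing $b$ and a set of certificates from earlier ballots.
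- A **proposal** $j$ consists of a ballot number $b_j$, one report for that ballot from each member of a quorum $Q_j$, and a list of signed requests.
- A **level-$\ell$ vote** for $j$ is a signature on $(j,\ell)$, where $1\le\ell\le H_{b_j}$.
- A **level-$\ell$ certificate** consists of a valid proposal $j$ and level-$\ell$ votes from all members of $Q_j$.

Section 5 defines when a proposal is valid and which log, $\log(j)$, it proposes.

### 4.2 Client Confirmation

A level-$H_{b_j}$ certificate for $j$ is *final*, and it makes $\log(j)$ a final log. Given a policy $\sigma$, a client accepts $(x,o)$ when shown a final certificate for some $j$ with $(x,o)\in\mathrm{rec}_\sigma(\log(j))$.

## 5. Naga: Recovery Mechanism

Recovery is part of every ballot. Each proposal excludes the validators that its own reports prove guilty, and it chooses a branch from those reports. Validators never need to agree on the set of culprits.

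### 5.1 Detecting Conflicts

Certificates contain proposals, whose reports contain further certificates. *Evidence* is a finite set of certificates that is closed under this nesting. For evidence $E$, let $\lambda_E(i)$ be the highest level of a certificate for $i$ in $E$, or $0$ if there is none.

Let $E_j$ be the set of all certificates nested in the reports of $j$, and write $\lambda_j=\lambda_{E_j}$. If $E$ contains a certificate for $j$, then $E_j\subseteq E$.

**Definition 4.** Evidence $E$ **convicts** a validator $p$ if $E$ contains certificates for two distinct proposals $i,j$ with $p\in Q_i\cap Q_j$, and either

1. $b_i=b_j$, or
2. $b_i<b_j$ and $\lambda_E(i)\ge\lambda_j(i)+2$.

In the first case $p$ voted for two proposals in one ballot. In the second, it left out of its report a certificate that it must have held.

Let $X(E)$ be the set of validators that $E$ convicts. This set can only grow as $E$ grows. Write $X_j=X(E_j)$. A well-formed proposal $j$ is **valid** if $Q_j\cap X_j=\emptyset$. In particular, a valid proposal has $|X_j|\le f$.

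### 5.2 Choosing a Branch

The *progress* of $i$ as seen by $j$ is $\lambda_j(i)/H_{b_i}$. To compute $\log(j)$, start with the empty log $w$ and repeat the following step while possible:

> Among the proposals $i$ with a certificate in $E_j$ such that $\log(i)$ strictly extends $w$, pick one of greatest progress, breaking ties by a fixed order. Set $w\leftarrow\log(i)$.

Then append the requests listed in $j$ that are not yet in the log.

**Algorithm 1: Naga, ballot $b$ starting at time $s$.**

*Every validator $p$, only while ballot $b$ is running:*

1. At time $s$, send the leader one report. It contains the highest certificate that $p$ holds for each proposal it has voted for.
2. On the first valid ballot-$b$ proposal $j$ from the leader with $p\in Q_j$, return a level-1 vote.
3. On a level-$\ell$ certificate for that proposal, store it. If $\ell<H_b$, return a level-$(\ell+1)$ vote.

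*The leader, whose skip list is empty at the start of its term:*

4. At time $s+\Delta$, let $E$ be the evidence in all well-formed ballot-$b$ reports received. Discard the reports of validators in $X(E)$ or on the skip list. If reports from at least $q$ validators remain, propose $q$ of them, together with all known requests. Otherwise abandon the ballot.
5. At time $s+(2\ell+1)\Delta$, for $\ell=1,\dots,H_b$: if all level-$\ell$ votes have arrived, broadcast the certificate. Otherwise add the missing voters to the skip list and abandon the ballot.
6. On forming a final certificate, output it with its receipts.

## 6. Security Guarantees

We give the statements and the main idea here. The proofs are in Appendix A.

**Theorem 6.1.** *For every $1\le f<n/2$, Naga has the following properties in partial synchrony.*

1. ***Liveness.*** *With at most $f$ Byzantine validators, every request received by all honest validators eventually belongs to a final log whose certificate an honest validator outputs.*
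2. ***Bounded forking.*** *For every $t$ with $f\le t<n-f$, an execution with at most $t$ Byzantine validators has at most $m=\lfloor(n-t)/(n-f-t)\rfloor$ pairwise conflicting final logs.*
3. ***Accountability.*** *No honest validator is ever convicted. With at most $f$ Byzantine validators, final certificates for $v$ pairwise conflicting logs convict at least $(v-1)(n-2f)$ validators.*

The bound $m$ is optimal. The $t$ Byzantine validators can form quorums with $m$ disjoint groups of $q-t$ honest validators, isolate the groups, and give each a different request.

**Why there are many levels.** A voter does not know whether its latest vote completed a certificate. An honest report can therefore lag one level behind the truth. If we declared a branch to exist at some fixed level, Byzantine validators could use this lag to hide it without being convicted.

Naga fixes no such level. Its rule for choosing a branch works for all progress thresholds at once. The adversary can exploit the lag only at a small set of thresholds, so the analysis can choose a good threshold after seeing the execution.

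**The hierarchy.** Theorem 6.1 and Section 3 together give our main result.

**Theorem 6.2.** *Fix a service with fork number $k$, in the model of Section 2.*

1. *If $k=0$, no protocol implements it.*
2. *If $1\le k<\infty$, Naga $(t,f)$-implements it whenever $t+f+f/k<n$. For every $\varepsilon>0$ there is a constant $C$ such that no protocol does so when $\varepsilon\le f/n\le1/2-\varepsilon$ and $t+f+f/k\ge n+C\ln n$.*
3. *If $k=\infty$, it has an implementation in which validators never communicate and which is safe against any number of faults.*

In particular, suppose a fixed service can be implemented at CoBRA's parameters $n=3f+1$ and $t=2f$ for infinitely many $f$. Then it needs no coordination at all. Any other application must weaken its guarantees as $n$ grows, or rely on waiting for a delay bound.

## 7. Case Study

We compute the fork numbers of five services. Each has infinitely many possible requests.

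- **Total order.** The response to $x$ is a log of issued requests that ends in $x$. No two responses conflict.
- **Price oracle.** Requests carry prices from a finite set whose range exceeds a tolerance $\eta$. Responses are prices in that set. They lie within the range of the issued prices and within $\eta$ of each other.
- **$k$-set agreement.** Each response is an issued request, and at most $k$ distinct responses occur.
- **Vault$(c,M)$**, for $1\le c\le M$. Responses are *yes* or *no*. At most $M$ requests receive *yes*. The response *no* may occur only if more than $c$ requests were issued.
- **Tickets$(c,M)$**, for $2\le c\le M$. A response is one of $M$ named items or *no*. Distinct requests never receive the same item, although one request may have receipts for several items. The response *no* may occur only if more than $c$ requests were issued.

**Proposition 7.1.** *The fork numbers of these services are $1$, $1$, $k$, $\lfloor M/c\rfloor$ and $1$, respectively.*

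*Proof.* The stated values are attained by the policies that return, respectively: the log; its first price; its first request; *yes* in the first $c$ positions; and item $j$ in position $j\le c$. The last two policies return *no* in later positions.

For the upper bounds, take $I$ to be the set of requests of a single log. In the first three services, this forces the response on every one-request log. Two distinct requests, two distant prices, and $k+1$ distinct requests then give the respective violations.

A safe vault policy says *yes* on every log of length at most $c$. So $r$ disjoint logs of length $c$ require $rc\le M$. A safe ticket policy gives an item on every one-request log, and two such logs must get the same item. ∎

The vault models a balance of $c$ backed by a reserve of $M-c$. At $n=3f+1$ and $t=2f$ we have $m=f+1$, so a reserve of $fc$ suffices. This matches CoBRA's accounting, in which a cap of one deposit is backed by $f$ deposits.

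Tickets have fork number 1 for every $M$, so no fixed inventory raises their asymptotic resilience. An inventory that grows with $n$ does, but it must grow exponentially.

**Theorem 7.2.** *Let $n=3f+1$ and $t=f+d$, with $1\le d\le f$.*

1. *Vault$(c,cm)$ can be $(t,f)$-implemented, and $m\le f+1$.*
2. *Tickets$(c,\,cf2^{8d})$ can be $(t,f)$-implemented.*
3. *If Tickets$(c,M)$ can be $(t,f)$-implemented, then $M>e^{(d-1)/1152}/(n+1)$. This also holds under the delay bound $\Delta^*$ for protocols of latency less than $\Delta^*$.*

For example, against 40% of the validators, twice the stock suffices for money, while tickets need $2^{\Omega(n)}$ items. Part 2 also shows that the linear dependence on $B$ in Theorem 3.1 is necessary.

## 8. Limitations and Extensions

**Scope of services.** A service cannot refer to real-time order, to private inputs of validators, or to what validators store. Linearizability, strong validity and data availability are therefore outside the classification. So are guarantees that refill a budget every $\Delta^*$ steps.

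**Efficiency.** For $f<n/3$, the simple rule adds one round of votes to an existing protocol. For larger $f$, Naga settles what is possible but is not practical. Its latency grows polynomially with $n$ and with the elapsed time. We do not know whether $m$ branches can be combined with latency that stays bounded over time.

**The remaining gap.** For $k\ge2$ we leave an additive gap of $O(\log n)$ validators. We have not optimized its constant. Our impossibility results are stated only for deterministic protocols.

## 9. Related Work

**Set agreement.** Partition bounds for Byzantine set agreement, including the fraction $k/(2k+1)$, go back to De Prisco, Malkhi and Reiter [13]. The count $m$ is the inconsistency number of Bezerra and Kuznetsov [5]. Our contribution is that these quantities govern all services, and that $m$ can be attained by a log that remains live after forks.

**Ballots and accountability.** Naga's reports and ballots follow Paxos [22]. Bouzid and Travers [17] raise the priority of a value in small steps to solve one-shot set agreement with crash faults. Convicting a validator for omitting a certificate is standard in BFT forensics [9]. Removing culprits to regain safety is central to recovery protocols [1, 6, 8].

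**Colorings and couplings.** Bouzid and Travers [18] use colorings of Kneser graphs to study parallel consensus with crash faults. Our ticket protocol and the case $k=1$ of Corollary 3.2 use the same connection. The proof of Lemma 9 adapts Marton's coordinate-by-coordinate coupling [19].

## Appendix A. Analysis

### A.1 Lemmas for Proving Safety

Fix a finite prefix of an execution of Naga with fewer than $q$ Byzantine validators. All evidence below consists of certificates formed in this prefix.

Let $\mathcal C$ be the set of proposals that have a certificate, and let $\mathcal C_2$ be those that have one of level at least 2. Every certificate has an honest voter, and an honest validator votes for at most one proposal per ballot. So $\mathcal C$ contains at most $n$ proposals per ballot.

**Lemma 1.** *No evidence convicts an honest validator.*

*Proof.* Let $p\in Q_i\cap Q_j$ be honest, where $i\neq j$ both have certificates in $E$. Then $p$ voted for both, so $b_i\ne b_j$.

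Suppose $b_i<b_j$ and $\ell=\lambda_E(i)\ge2$. Validator $p$ cast a level-$\ell$ vote for $i$ during ballot $b_i$, so it then held a level-$(\ell-1)$ certificate. Its only report for ballot $b_j$ contains that certificate or a higher one, and this report is part of $j$. Hence $\lambda_j(i)\ge\ell-1$. ∎

Next we find a threshold at which a lag of one level does not matter.

**Lemma 2.** *There is $\theta\in[1/4,3/4]$ such that, for all $i\in\mathcal C$ and $j\in\mathcal C_2$,*
$$\lambda_j(i)<\theta H_{b_i}\quad\Longrightarrow\quad\lambda_j(i)+1<\theta H_{b_i}.$$

*Proof.* Fix $i\in\mathcal C$. We first bound the size of $\Lambda_i=\{\lambda_j(i):j\in\mathcal C_2\}$. If $b_j\le b_i$, then $\lambda_j(i)=0$.

Fix an honest $p$, and consider the proposals $j\in\mathcal C_2$ with $p\in Q_j$ and $b_j>b_i$. They belong to distinct ballots. Let $j,j'$ be two of them with $b_j<b_{j'}$. Since $p$ voted for $j$ at a level of at least 2, it held a certificate for $j$ and reported one to $j'$. Hence $E_j\subseteq E_{j'}$, which gives $X_j\subseteq X_{j'}$ and $\lambda_j(i)\le\lambda_{j'}(i)$.

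If $\lambda_{j'}(i)\ge\lambda_j(i)+2$, then $E_{j'}$ convicts all of $Q_i\cap Q_j$. This set is nonempty, and it is disjoint from $X_j$ because $j$ is valid. So $|X_{j'}|>|X_j|$.

Thus, among the proposals considered for $p$, each of the $f+1$ possible values of $|X_j|$ allows at most two values of $\lambda_j(i)$. Every quorum has an honest member, so
$$|\Lambda_i|\le1+2n(f+1)\le2n^2 .$$

A threshold $\theta$ fails only if it lies in $(\lambda/H_{b_i},(\lambda+1)/H_{b_i}]$ for some $i\in\mathcal C$ and $\lambda\in\Lambda_i$. These intervals have total length at most
$$\sum_{b\ge1}\frac{n\cdot2n^2}{8n^3b^2}=\frac{\pi^2}{24}<\frac12 .$$
They cannot cover $[1/4,3/4]$. ∎

Fix such a $\theta$, and define
$$V(E)=\{i:\lambda_E(i)\ge\theta H_{b_i}\},\qquad U_j=V(E_j)\cup\{j\}.$$
Since $\theta H_b\ge2$, we have $V(E)\subseteq\mathcal C_2$.

For a finite set $V$ of proposals, let $\mathrm{wd}(V)$ be the number of distinct prefix-maximal logs among their logs. This equals the largest number of pairwise conflicting logs among them. It is monotone under inclusion and subadditive under union.

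**Lemma 3.** *For every $j\in\mathcal C$, $\mathrm{wd}(U_j)\le\max\{1,\mathrm{wd}(V(E_j))\}$.*

*Proof.* Consider the computation of $\log(j)$ in Section 5.2. If no pick has progress at least $\theta$, then every proposal in $V(E_j)$ has the empty log. In that case $\mathrm{wd}(U_j)=1$.

Otherwise let $i$ be the last pick with progress at least $\theta$. No log from $V(E_j)$ strictly extends $\log(i)$, since the next pick would then also have progress at least $\theta$. So $\log(i)$ is maximal among the logs from $V(E_j)$. As $\log(j)$ extends it, adding $j$ does not increase the number of maximal logs. ∎

Write $i\prec j$ if $i\in V(E_j)$. This implies $b_i<b_j$ and $E_i\subseteq E_j$, so $\prec$ is a strict partial order. The *heads* of $E$ are the $\prec$-maximal elements of $V(E)$. Every element of $V(E)$ lies in $U_j$ for some head $j$. Therefore
$$\mathrm{wd}(V(E))\le\sum_{j\text{ head of }E}\mathrm{wd}(U_j).\tag{2}$$

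**Lemma 4.** *If $X(E)\subseteq T\subseteq N$, then*
$$\sum_{j\text{ head of }E}\bigl(q-|T|+|X_j|\bigr)\le n-|T| .$$

*Proof.* Let $i,j$ be distinct heads with $b_i\le b_j$. We claim that $E$ convicts all of $Q_i\cap Q_j$. This is immediate if $b_i=b_j$. Otherwise, $i\not\prec j$ gives $\lambda_j(i)<\theta H_{b_i}$. By Lemma 2,
$$\lambda_j(i)+1<\theta H_{b_i}\le\lambda_E(i),$$
so the second case of Definition 4 applies.

Hence the sets $Q_j\setminus T$, over all heads $j$, are pairwise disjoint subsets of $N\setminus T$. Also $X_j\subseteq X(E)\subseteq T$, and $Q_j$ avoids $X_j$. So $|Q_j\setminus T|\ge q-(|T|-|X_j|)$. ∎

We can now show that every additional branch convicts $g$ more validators.

**Lemma 5.** *If $|X(E)|\le f$, then $\mathrm{wd}(V(E))\le1+|X(E)|/g$. Consequently, $\mathrm{wd}(U_j)\le1+|X_j|/g$ for every $j\in\mathcal C$.*

*Proof.* The second statement follows from the first, applied to $E_j$, together with Lemma 3 and $|X_j|\le f$.

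We prove the first by induction on the largest ballot that occurs in $E$. It is trivial if $E$ has no heads, and in particular if $E$ is empty. Otherwise let $y=|X(E)|$ and let $r\ge1$ be the number of heads. For each head $j$, the induction hypothesis applies to $E_j$. With Lemma 3 and (2), this gives
$$\mathrm{wd}(V(E))\le\frac1g\sum_{j\text{ head}}(g+|X_j|).$$
It remains to bound the sum by $g+y$.

If $r=1$, this follows from $X_j\subseteq X(E)$. If $r\ge2$, apply Lemma 4 with $T=X(E)$. Since $q-y=g+(f-y)$ and $n-y=g+y+2(f-y)$, we obtain
$$\sum_{j\text{ head}}(g+|X_j|)\le g+y-(r-2)(f-y)\le g+y .\qquad∎$$

### A.2 Lemma for Proving Liveness

**Lemma 6.** *Suppose at most $f$ validators are Byzantine. In every term that starts after $GST$ and has an honest leader, the leader forms a final certificate. Its log contains all requests that the leader knew at the start of the term.*

*Proof.* We show by induction over the ballots of the term that the skip list contains only Byzantine validators.

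In each ballot, all honest reports arrive on time. By Lemma 1 and the induction hypothesis, none is discarded. So the leader makes a proposal $j$. It is valid, because $X_j\subseteq X(E)$ for the evidence $E$ of step 4.

Honest members of $Q_j$ answer the proposal and each certificate, and their votes arrive within $2\Delta$ of the leader's message. If the ballot fails, the missing voters are therefore Byzantine. They were not yet on the skip list, since they belong to $Q_j$.

So at most $f$ of the $f+1$ ballots fail. The log of a successful proposal contains all the requests listed in it. ∎

### A.3 Final Theorems

**Proof of Theorem 6.1.** Liveness follows from Lemma 6, since every validator leads infinitely many terms.

For bounded forking, take finitely many pairwise conflicting final logs. Fix a prefix of the execution in which their final certificates exist, and let $E$ be the evidence consisting of these certificates and those nested in them. The corresponding proposals all lie in $V(E)$.

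Let $T$ be a set of exactly $t$ validators that contains all Byzantine ones. By Lemma 1, $X(E)\subseteq T$. Since $0<q-t\le g$, inequality (2) and Lemmas 5 and 4 give
$$\mathrm{wd}(V(E))\le\sum_{j\text{ head}}\Bigl(1+\frac{|X_j|}{g}\Bigr)\le\sum_{j\text{ head}}\frac{q-t+|X_j|}{q-t}\le\frac{n-t}{q-t}.$$

For accountability, Lemma 1 gives the first statement; its proof uses no bound on the number of faults. With at most $f$ Byzantine validators, it also gives $|X(E)|\le f$. Lemma 5 then gives $v\le1+|X(E)|/g$. ∎

**Proof of Theorem 6.2.** *Part 1.* If a protocol implements the service, then Lemma 8 with $r=1$ shows that the policy $\sigma_Q$ of any quorum is 1-fork-safe.

*Part 2.* We have
$$m\le k\iff n-t<(k+1)(n-f-t)\iff t+f+f/k<n .$$
Run Naga with a $k$-fork-safe policy. At any time, the final logs contain only issued requests and are prefixes of at most $k$ such logs. So the certified receipts are contained in an outcome of the form (1), which is permitted. Liveness follows from Theorem 6.1. The impossibility is Corollary 3.2.

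*Part 3.* By Lemma 7, one policy $\sigma$ is $r$-fork-safe for all $r$. Let clients accept $(x,\sigma(x))$, with the signed request $x$ as its certificate. Any finite set of these receipts comes from finitely many one-request logs, so the outcome is permitted. ∎

**Proof of Theorem 7.2.** *Part 1.* Combine the simple rule with Proposition 7.1. Here $m=1+\lfloor f/(q-t)\rfloor\le f+1$.

*Part 2.* Split $N$ into $\lfloor f/d\rfloor$ blocks of nearly equal size. Since $n\le4f$ and $\lfloor f/d\rfloor\ge f/(2d)$, each block has at most $8d$ members.

A quorum omits $f$ validators, so it omits at least $d$ from some block. Color the quorum by the first such block together with the set omitted from it. There are at most $f2^{8d}$ colors. Two quorums of the same color omit at least $d$ common validators, so they share at least $n-(2f-d)=t+1$ members.

Run the simple rule. A log signed by a quorum $Q$ gives its request in position $j\le c$ the item $(j,\mathrm{color}(Q))$, and gives later requests *no*. The response *no* then occurs only if more than $c$ requests were issued.

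Suppose two distinct requests get the same item. They have the same position, so their logs conflict. Their quorums have the same color, so an honest validator signed both logs. This contradicts the simple rule.

*Part 3.* One-request logs have response size $\ln M$. By the proof of Proposition 7.1, no policy is safe on all pairs of such logs. So the hypothesis of Theorem 3.1 must fail for $r=2$, $\varepsilon=1/6$ and $B=\ln M$. That is,
$$f+d<f+1+1152\bigl(\ln M+\ln(n+1)\bigr).$$
Under the delay bound, use Corollary 3.3 with logs of length one. ∎

## Appendix B. Impossibility Results

We first reduce to finitely many requests. Call a policy *$r$-fork-safe on $J$* if Definition 3 holds for $r$ logs and all $I\subseteq J$.

**Lemma 7.** *If no policy is $r$-fork-safe, then there is a finite set $J$ on which no policy is $r$-fork-safe. If the fork number is infinite, then one policy is $r$-fork-safe for all $r$.*

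*Proof.* Let $I_w$ be the set of requests in a nonempty log $w$. The product $\prod_wO(I_w)$ of finite nonempty sets is compact. Let $K(r,J)$ be the set of policies in this product that are $r$-fork-safe on the finite set $J$. It is closed, and it shrinks as $r$ and $J$ grow.

Any policy that is $r$-fork-safe on $J$ satisfies $\sigma(w)\in O(I_w)$ for all logs $w$ over $J$. Changing its other values puts it in $K(r,J)$. Both statements now follow from the finite intersection property. ∎

**Solo runs.** Fix a protocol that $(t,f)$-implements the service. For a quorum $Q$ and a log $w$, define the *solo run* of $(Q,w)$ as follows.

- We have $GST=0$. Members of $Q$ are honest, and their messages to each other take one step. All other validators are silent.
- Request $w_1$ is issued and given to all of $Q$ at time 0.
- Request $w_{j+1}$ is issued and given to all of $Q$ one step after a member of $Q$ first outputs a certified receipt for $w_j$.

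By liveness, every request in $w$ is answered. Let $\sigma_Q(w)$ be the response in the first receipt for the last request, with ties broken by a fixed rule.

The run for $w$ extends the run for each prefix of $w$, up to the time when that prefix is answered. So it certifies all of $\mathrm{rec}_{\sigma_Q}(w)$. Since $f\le t$, safety gives $\sigma_Q(w)\in O(I_w)$.

The *overlap* of quorums $Q_1,\dots,Q_r$ is the set of validators that belong to $Q_i$ for at least two indices $i$.

**Lemma 8.** *Suppose the overlap of $Q_1,\dots,Q_r$ has at most $t$ members. Then, for every finite $I$ and all logs $w^1,\dots,w^r$ over $I$, the outcome $\bigl(I,\bigcup_i\mathrm{rec}_{\sigma_{Q_i}}(w^i)\bigr)$ is permitted.*

*Proof.* Corrupt the overlap $T$. Each member of $T$ runs one honest copy of itself for each $Q_i$ that contains it. Group $i$ consists of $Q_i\setminus T$ and the copies for $Q_i$. Every honest validator is in at most one group.

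Issue all of $I$ at time 0, but give group $i$ only the requests of $w^i$, at the times of its solo run. Deliver messages inside each group in one step, and let copies ignore messages from outside their group. Delay all other messages until every group has finished, and let $GST$ be that time.

Group $i$ then has exactly its view in the solo run of $(Q_i,w^i)$, so it produces the same certificates. The claim follows from safety. ∎

The next lemma finds a small overlap inside any large families of quorums.

**Lemma 9.** *Let $r\ge2$ and $\varepsilon\le f/n\le1/2-\varepsilon$. Let $\mathcal F_1,\dots,\mathcal F_r$ be families of quorums, each of size at least $e^{-B}\binom nf$. Then there are $Q_i\in\mathcal F_i$ whose overlap has size at most*
$$n-\frac{rf}{r-1}+\frac{4r^3}{\varepsilon^2}\bigl(B+\ln(n+1)\bigr).$$

*Proof.* Put $\varphi=f/n$, $\delta=\varepsilon/(2r)$ and $K=B+\ln(n+1)$. We construct jointly distributed quorums, with $Q_i$ uniform on $\mathcal F_i$, by deciding the membership of validators $v=1,\dots,n$ in turn.

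For a uniform $Q_i\in\mathcal F_i$, let $z_{iv}$ be the probability that $v\notin Q_i$ given $Q_i\cap\{1,\dots,v-1\}$. Then $\sum_v\mathbb E z_{iv}=f$.

*Step 1: most $z_{iv}$ are close to $\varphi$.* Compare the law of $Q_i$ with the law that omits each validator independently with probability $\varphi$. Their relative entropy is
$$\ln\frac{\binom nf}{|\mathcal F_i|}-\ln\Pr[\mathrm{Bin}(n,\varphi)=f]\le K,$$
because $f$ is a most likely value of this binomial distribution. The chain rule and Pinsker's inequality give $2\sum_v\mathbb E(z_{iv}-\varphi)^2\le K$.

Call $v$ *unbalanced* if $|z_{iv}-\varphi|>\delta$ for some $i$. By Markov's inequality, under any coupling the expected number of unbalanced validators is at most $rK/(2\delta^2)$.

*Step 2: the coupling.* Define
$$Z_v=\frac1{r-1}\sum_iz_{iv},\qquad s_{iv}=Z_v-z_{iv}.$$
Then $\sum_is_{iv}=Z_v$. If $v$ is balanced, we have
$$s_{iv}\ge\frac{\varphi-(2r-3)\delta}{r-1}\ge0,\qquad Z_v\le2(\varphi+\delta)\le1 .$$
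In that case, put $v$ in $Q_i$ alone with probability $s_{iv}$, and in all $r$ quorums with probability $1-Z_v$. Then $v$ is omitted from $Q_i$ with probability $Z_v-s_{iv}=z_{iv}$.

If $v$ is unbalanced, omit it from each $Q_i$ independently with probability $z_{iv}$. In both cases the conditional probabilities are correct, so each $Q_i$ is uniform on $\mathcal F_i$.

*Step 3: the overlap.* A balanced $v$ joins the overlap with conditional probability $1-Z_v$. An unbalanced $v$ does so with probability at most $1\le(1-Z_v)+2$, since $Z_v\le2$ always. Also $\sum_v\mathbb EZ_v=rf/(r-1)$. So the expected size of the overlap is at most
$$n-\frac{rf}{r-1}+\frac{rK}{\delta^2}.$$
This is the stated bound, and some choice of quorums attains it. ∎

**Proof of Theorem 3.1.** We define a policy $\sigma$ and families $\mathcal F(w)$ by induction on $|w|$. For the empty log, the family contains all quorums. For a log $wx$, let $\sigma(wx)$ be a most frequent value of $\sigma_Q(wx)$ among $Q\in\mathcal F(w)$. Let $\mathcal F(wx)$ consist of the quorums in $\mathcal F(w)$ that give this value.

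Each step keeps at least a fraction $1/|O(I_{wx})|$ of the family. So $|\mathcal F(w)|\ge e^{-B(w)}\binom nf$. Moreover, every $Q\in\mathcal F(w)$ satisfies $\mathrm{rec}_{\sigma_Q}(w)=\mathrm{rec}_\sigma(w)$.

Take logs $w^1,\dots,w^r$ over $I$ of response size at most $B$. Lemma 9 gives quorums $Q_i\in\mathcal F(w^i)$ whose overlap has at most $t$ members. By Lemma 8, outcome (1) is permitted. ∎

**Proof of Corollary 3.2.** By Lemma 7, there is a finite $J$ on which no policy is $(k+1)$-fork-safe. Let $B$ be the largest response size of a log over $J$. Choose $C$ so that
$$C\ln n\ge4(k+1)^3\varepsilon^{-2}\bigl(B+\ln(n+1)\bigr)\quad\text{for all }n\ge3.$$
If the service were implemented with $t+f+f/k\ge n+C\ln n$, then Theorem 3.1 with $r=k+1$ would give a policy that is $(k+1)$-fork-safe on $J$. This is a contradiction.

For $k=1$ we use Lovász's theorem [20]: if the $f$-subsets of an $n$-set, $n\ge 2f$, are colored with fewer than $n-2f+2$ colors, then two disjoint subsets have the same color.

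Color $N\setminus Q$ by the restriction of $\sigma_Q$ to logs over $J$. The number of colors is bounded by a constant that depends only on the service. Once $n-2f$ exceeds this constant, two quorums of the same color share exactly $n-2f$ members. If $t\ge n-2f$, Lemma 8 shows that their common policy is 2-fork-safe on $J$. This is again a contradiction. ∎

**Proof of Corollary 3.3.** Only Lemma 8 uses long delays. With latency $L$, the solo run for $w$ finishes by time $|w|(L+1)-1$. If every log has length at most $\Delta^*/(L+1)$, all groups finish before time $\Delta^*$. The delayed messages can then be delivered at time $GST=\Delta^*$, which respects the delay bound.

The proof of Corollary 3.2 uses only logs of length at most $|J|$, so it applies whenever $\Delta^*/(L+1)\ge|J|$. ∎
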